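# THE USE OF REFERENCE DISTRIBUTIONS IN CONVEX MULTIOBJECTIVE OPTIMIZATION -- A TRICHOTOMY FOR THE LENGTH OF THE DIALOGUE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An analyst knows a convex set of attainable probability distributions on $n$ outcomes. A decision maker judges distributions by the probabilities of a family of undesirable events, through a convex loss that rises by no more than the largest rise in these probabilities. The paper classifies all families of events by the length of the dialogue needed to come within a fixed $\varepsilon<1/4$ of the least attainable loss. The parties cooperate, share random numbers and have unlimited computing power, and accuracy is measured in expectation. The findings are these:

-- If a combinatorial index $h$ of the family is finite, at most $h/\varepsilon+2$ turns suffice, whatever the number of outcomes. Each message is a menu of rated reference distributions, of a size that may be very large but does not depend on $n$.

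-- If $h$ is infinite but the Vapnik–Chervonenkis dimension is finite, messages of polylogarithmic length require $\Theta(\log n/\log\log n)$ turns in the worst case. All other families require $\Omega(n)$ bits.

-- For first-order stochastic dominance, large $n$ and messages of $n^{o(1)}$ bits, the least number of turns lies between $1/(4\varepsilon)$ and $1/(4\varepsilon)+2$. Several risks judged separately also admit a bounded dialogue. Two risks judged jointly do not.

## 1. INTRODUCTION

This paper examines how much of a decision maker's time an interactive procedure must take when the objectives are very numerous. Its starting point is Wierzbicki's paper on reference objectives [20]. He argued that people state goals more readily than trade-offs, and he ended by proposing that whole probability distributions serve as goals in the evaluation of risks. He set aside the question of whether an exchange of goals leads to the decision maker's best alternative. Taken together, these points raise three questions:

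-- Can an exchange of reference distributions find a nearly best alternative without identifying the preferences behind it?

-- A distribution on $n$ outcomes represents about $n$ objectives or more. Must the dialogue become longer when the outcomes are described more finely?

-- If this depends on the events of interest, which property of the events decides it?

Optimization against a given reference distribution is well developed, for example through stochastic dominance constraints [8]. There, the model and the goal are in the same hands. Convex optimization with divided data was studied by Tsitsiklis and Luo [18], and its number of rounds, in Euclidean geometry, by Arjevani and Shamir [1].

Closer to the present subject are protocols that exchange examples [7], which are related to Clarkson's sampling method [6]. The closest work is that of Kane, Livni, Moran and Yehudayoff [13]. They characterized the families for which the exact consistency of divided examples can be decided with polylogarithmic communication, and they proved a nearly logarithmic lower bound for separating convex hulls in the plane. Trade-offs between rounds and message length in linear programming are given in [2].

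The usual tools do not answer the questions above, for two reasons. First, the guarantees of reweighting and online learning grow with $n$ unless the Littlestone dimension is finite [5]. That dimension is infinite already for the events "the damage exceeds $t$". Second, a finite Vapnik–Chervonenkis (VC) dimension gives short descriptions of single distributions, but not of convex sets of them. The dividing line for bounded dialogues turns out to lie strictly between these two classical conditions.

To my knowledge, this dividing line, the bounded dialogues and the constant $1/4$ are new. The proofs combine several older ideas: the exchange of conditional beliefs [4,10], small hitting sets [6,11], Ramsey theory for trees [9], and round elimination [15,17]. The dialogues obtained differ from Wierzbicki's particular procedure, about which nothing is claimed here.

## 2. BASIC THEORY

### Hazards, Losses and Dialogues

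Let $X$ be a set of *outcomes* and $\mathcal F$ a family of its subsets, called *hazards*, with $\emptyset\in\mathcal F$. Both parties know a finite nonempty set $X_0\subset X$ of at most $n$ outcomes. Let $\Delta$ be the set of probability distributions on $X_0$. The objectives, all to be minimized, are the numbers $q(E)$, $E\in\mathcal F$. The shortfall of $q$ against a reference distribution $\bar q$ is

$$(1)\qquad s(\bar q,q)=\max_{E\in\mathcal F}\,\bigl(q(E)-\bar q(E)\bigr).$$

This is the penalty term of the Chebyshev scalarizing function in [20].

A *problem* consists of a nonempty compact convex set $Q_0\subset\Delta$, known to the analyst, and a convex *loss* $v:\Delta\to[0,1]$, known to the decision maker, such that

$$(2)\qquad v(q)\le v(\bar q)+s(\bar q,q)\quad\text{for all }q,\bar q\in\Delta .$$

Expected utility is not assumed. For instance, a decision maker who simply has a compact convex set $B$ of satisfactory distributions is described by

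$$(3)\qquad v(q)=\min_{\bar q\in B}s(\bar q,q).$$

A *dialogue* has turns $1,\dots,T$, taken alternately, with turn $T$ belonging to the analyst. At each turn before the last, the speaker sends $b\ge1$ bits. At turn $T$ the analyst recommends some $\hat q\in Q_0$. The rules may depend on $X_0$ and on shared random numbers, and both parties follow them. The *regret* of the dialogue is the supremum over all problems of

$$(4)\qquad \mathbb E\,v(\hat q)-\min_{q\in Q_0}v(q).$$

By (2), the analyst can always replace $\hat q$ by a Pareto-minimal point dominating it without increasing the regret.

A *menu* is a list of reference distributions, each uniform on a tuple of outcomes and each carrying a rating from a finite scale. Menus are *bounded* if the sizes of the list, the tuples and the scale are bounded independently of $X_0$. A bounded menu takes $O(\log n)$ bits.

### Trees and the Alternation Index

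Regard $\{1,\dots,M\}^T$ as the set of leaves of a tree of depth $T$ and width $M\ge2$. The *split level* of two distinct leaves is the first position at which they differ.

A *pure tree* assigns to each leaf $\ell$ an outcome $x_\ell\in X$ and a hazard $E_\ell\in\mathcal F$, repetitions being allowed, so that the following holds. There are numbers $a_k,b_k\in\{0,1\}$ such that, whenever $\ell,\ell'$ have split level $k$,

$$(5)\qquad \mathbf 1[x_\ell\in E_{\ell'}]=\begin{cases}a_k&\text{if }\ell_k<\ell'_k,\\ b_k&\text{if }\ell_k>\ell'_k.\end{cases}$$

Its *profile* is the sequence $\theta_k=(a_k+b_k)/2\in\{0,\tfrac12,1\}$. A profile is *admitted* if it occurs at every width. Subsequences of admitted profiles are admitted, as one sees by fixing the other positions. The *alternation index* of $\mathcal F$ is

$$(6)\qquad h=\sup\sum_{k=1}^{T-1}|\theta_{k+1}-\theta_k| ,$$

the supremum being taken over admitted profiles of all depths.

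Let $d$ be the VC dimension of $\mathcal F$, that is, the supremum of the sizes of finite sets from which the hazards cut out every subset. If $d=\infty$, every profile is admitted and $h=\infty$. The following three cases are therefore exclusive and exhaustive.

**Theorem 1 (The Three Types of Hazard Families).** *Fix $\mathcal F$ and $0<\varepsilon<1/4$. Upper bounds below hold for every $X_0$. Lower bounds hold, for all large $n$, for some $X_0$ of at most $n$ outcomes. Constants may depend on $\mathcal F$ and on the fixed parameters.*

*(a) Let $h<\infty$. For every $T>1+h/\varepsilon$, regret at most $\varepsilon$ is attained in $T$ turns with bounded menus.*

*(b) Let $h=\infty$ and $d<\infty$. Regret at most $\varepsilon$ is attained in $O(\log n/\log\log n)$ turns with $b=O(\log^3n)$. For every fixed $C$, it requires $\Omega(\log n/\log\log n)$ turns if $b\le(\log n)^C$. For every fixed $T$, it requires $b=\Omega(n^{1/T})$.*

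*(c) Let $d=\infty$. Regret at most $\varepsilon$ requires $\Omega(n)$ bits in total, whatever the number of turns.*

### A Procedure Based on Menus

We use three classical facts about a family of subsets of a finite set, of VC dimension at most $d$.

1) It has at most $(N+1)^d$ traces on $N$ points [16]. The dual family, obtained by exchanging points and sets, has VC dimension less than $2^{d+1}$ [3].

2) For $m\ge m_0(d,\delta)$, every distribution is matched within $\delta$, on all sets of the family, by the uniform distribution on some $m$-tuple [19].

3) For $0<\eta\le1/2$, every distribution has an *$\eta$-net* of size $O_d(\eta^{-1}\log\eta^{-1})$. This is a nonempty subset of its support meeting every set of the family whose probability exceeds $\eta$ [11].

A *weighting* $y$ is a finitely supported distribution on $\mathcal F$, and we write $\langle y,q\rangle=\sum_Ey(E)q(E)$. A distribution or weighting is *$m$-sparse* if it is uniform on an $m$-tuple, with repetitions allowed.

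Suppose $d<\infty$, and let $1/\delta$ be a positive integer. By 1) and 2), there is $m=m(d,\delta)$ with two properties. Every $q\in\Delta$ is matched within $\delta$ on all hazards by an $m$-sparse distribution. Every weighting is matched within $\delta$ on all of $\Delta$ by an $m$-sparse weighting.

A *record* is a pair $(z,u)$, where $z\in\Delta$ is $m$-sparse and the rating $u$ lies in $\{0,\delta,\dots,1\}$. A *range* is a set of records of one of the forms

$$(7)\qquad \{(z,u):\langle y,z\rangle<c\},\qquad\{(z,u):\langle y,z\rangle-u\ge c\},$$

with $y$ $m$-sparse and $c$ real. By 1), the ranges have at most $2(N+1)(mN+1)^{dm}$ traces on $N$ records. Their VC dimension is thus bounded in terms of $d$ and $m$.

It is enough to design the procedure for a known *prior*, that is, a finitely supported distribution of problems.

**Lemma 1 (Removal of the Prior).** *Fix $X_0$, the number of turns and the form of the messages. Suppose that for every prior some deterministic dialogue has mean regret at most $\rho$. Then, for every $\delta>0$, some randomized dialogue has regret at most $\rho+\delta$.*

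*Proof.* Give $\Delta$ the total variation metric, in which all losses are 1-Lipschitz. Choose finite $\delta/5$-dense families of attainable sets, in the Hausdorff metric, and of losses, in the uniform metric. On the finitely many resulting problems, the minimax theorem gives a mixture of deterministic dialogues with regret at most $\rho+\delta/5$. Each party acts on a nearest representative of its data, and the analyst finally moves to a nearest point of the true $Q_0$. This adds at most $4\delta/5$. ∎

For each problem in the support of the prior, fix an optimal point $q^*$. The *true record* of the problem consists of an $m$-sparse approximation of $q^*$ and of $v(q^*)$ rounded up to the rating scale. The *menu procedure* with parameter $\eta$ and $T\ge2$ turns is as follows.

-- At turn $k$, the speaker forms the conditional distribution of the true record, given its own data and the earlier menus. It names an $\eta$-net $S_k$ of this distribution for the ranges (7), chosen by a fixed rule. The last menu $S_T$ is not sent and serves only in the analysis.

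-- Let $(z_i,u_i)$ be all the records named by the decision maker. The analyst recommends a minimum point over $Q_0$ of the scalarizing function

$$(8)\qquad \bar v(q)=\min_{\pi}\Bigl[s\Bigl(\sum_i\pi_iz_i,\;q\Bigr)+\sum_i\pi_iu_i\Bigr],$$

where $\pi$ runs over probability vectors.

### Sufficient and Necessary Conditions for Short Dialogues

A *mixed tree* assigns a distribution $z_\ell$ and a weighting $y_\ell$ to each leaf. It is $m$-sparse if all of these are. Its *values at level $k$* are the numbers $\langle y_{\ell'},z_\ell\rangle$ for leaves with split level $k$. A level belongs to the party that has the turn with the same number. The *gap* is the least value at the analyst's levels minus the greatest value at the decision maker's levels.

The next three lemmas are proved in the Appendix. The first shows that the menu procedure can fail only if there is a wide tree with a large gap.

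**Lemma 2 (Sufficient Conditions).** *Let $d<\infty$ and $T\ge2$, let $\delta,m$ be as above, and put*

$$g=\frac{\delta}{(m^2+1)(1+1/\delta)} .$$

*For every prior, the menu procedure has the following properties.*

*(i) If every $m$-sparse tree of depth $T$ and width $M$ has gap at most $\gamma$, where $\gamma\ge0$, and if $\eta M^{2T}<g$, then the mean regret is at most $\gamma+6\delta$.*

*(ii) If $2TK\eta+n^mK^{1-T}<g$ for some $K\ge1$, then the mean regret is at most $6\delta$.*

Almost the same trees defeat every dialogue, whatever its messages mean. To state this, call the numbers $\langle y_\ell,z_\ell\rangle$ the values at level $T+1$, and assign that level to the decision maker.

**Lemma 3 (Necessary Conditions).** *Let a mixed tree of depth $T$ and width $M$, with all $z_\ell\in\Delta$, have gap at least $\gamma>0$ when level $T+1$ is included. Then every dialogue with $T$ turns has regret at least $\gamma-T\sqrt{b/M}$.*

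Finally, in wide trees mixing creates no alternation beyond that of pure trees.

**Lemma 4 (Reduction to Pure Trees).** *Let $h<\infty$. For all $m$ and $T\ge2$ there is $M$ such that every $m$-sparse tree of depth $T$ and width $M$ has gap at most $h/(T-1)$. For the half-lines $(t,\infty)$ of the real line, $h\le1/2$, and the bound on the gap improves to $1/(4(T-1))$.*

### Proof of the Trichotomy

*Case (a).* Here $d<\infty$. Choose $\delta$ with $h/(T-1)+7\delta\le\varepsilon$, then $m$, then $M$ from Lemma 4, and put $\eta=g/(2M^{2T})$. None of these depends on $X_0$, so the menus are bounded by fact 3). Lemmas 2(i) and 1 give the claim.

*Case (b), upper bound.* Choose $7\delta\le\varepsilon$. For $n\ge3$ put

$$K=\ln n,\qquad T=1+\Bigl\lceil\frac{\ln(3n^m/g)}{\ln K}\Bigr\rceil,\qquad \eta=\frac{g}{6TK}.$$

Lemmas 2(ii) and 1 apply. A menu has $O(\log^2n)$ records of $O(\log n)$ bits each.

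*Case (b), lower bound.* Since $h=\infty$, some pair of distinct numbers occurs arbitrarily often as consecutive entries of an admitted profile. Passing to a subsequence, we obtain an admitted profile $\theta_0,\theta_1,\dots,\theta_{T+1}$ that alternates between these two numbers, with the larger one at the analyst's levels. Take a pure tree of width $M$ with this profile.

For $\ell\in\{1,\dots,M\}^T$, define $\bar\ell$ by $\bar\ell_k=M+1-\ell_k$. Let $z_\ell$ be uniform on $x_{(1,\ell,1)}$ and $x_{(2,\bar\ell,2)}$. Let $y_\ell$ be uniform on $E_{(1,\ell,2)}$ and $E_{(2,\bar\ell,1)}$. By (5), every value at level $k\in\{1,\dots,T+1\}$ equals

$$\tfrac14(a_0+b_0+a_k+b_k)=\tfrac12(\theta_0+\theta_k).$$

The gap is at least $1/4$, and at most $2M^T$ outcomes are used. By Lemma 3, regret at most $\varepsilon$ requires

$$(9)\qquad b\ge(\tfrac14-\varepsilon)^2M/T^2\qquad\text{whenever }M\ge2,\ 2M^T\le n .$$

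Taking $M=\lfloor(n/2)^{1/T}\rfloor$ gives both lower bounds.

*Case (c).* Take $n$ outcomes from which the hazards cut out every subset. Suppose the analyst holds a nonempty $I\subset X_0$ and the decision maker holds $J\subset X_0$. Let $Q_0$ consist of all distributions on $I$, and put $v(q)=q(X_0\setminus J)$.

If $I\cap J\ne\emptyset$, an outcome drawn from $\hat q$ lies in $I\cap J$ with probability at least $1-\varepsilon$. Sending that outcome therefore decides set disjointness with error at most $\varepsilon$. Any randomized protocol for disjointness with error at most $1/3$ uses $\Omega(n)$ bits [12]. ∎

## 3. APPLICATION AREAS OF REFERENCE DISTRIBUTIONS

### A Single Risk

Let $X$ be the real line, and let the hazards be the half-lines $(t,\infty)$, with $t=\infty$ allowed. Pareto dominance is then first-order stochastic dominance. Condition (2) holds, for example, for the worst expected disutility over any family of nondecreasing functions with values in $[0,1]$. Only the order of the outcomes matters, so no scale for damages has to be chosen.

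**Theorem 2 (Stochastic Dominance).** *For half-lines and $T\ge2$, every regret bound greater than $1/(4(T-1))$ can be met in $T$ turns with bounded menus. For all $T\ge1$ and $M\ge2$ there is a set of at most $4M^T$ outcomes on which every dialogue with $T$ turns has regret at least*

$$(10)\qquad \frac1{4T}-T\sqrt{b/M}.$$

*Hence, for fixed $\varepsilon>0$, $\lfloor1/(4\varepsilon)\rfloor+2$ turns suffice, while at least $1/(4\varepsilon)$ are needed if $n$ is large and $b=n^{o(1)}$.*

*Proof.* The upper bound follows as in Theorem 1(a), from the last assertion of Lemma 4.

For the lower bound, put $N=M^T$ and let $t_\ell\in\{1,\dots,N\}$ be the lexicographic rank of $\ell$. For $1\le i\le T$, consider the leaves sharing their first $i$ positions with $\ell$. If turn $i$ is the analyst's, let $x^i_\ell$ be their least rank minus $1/3$. Otherwise let it be their greatest rank plus $1/3$.

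Let $z_\ell$ be uniform on the $2T$ points $x^i_\ell$ and $N+x^i_{\bar\ell}$. Let $y_\ell$ be uniform on the two half-lines starting at $t_\ell$ and $N+t_{\bar\ell}$. A value at level $k\le T+1$ is the number of incidences between these points and half-lines, divided by $4T$.

The shifted points always lie in the unshifted half-line, and the unshifted points never lie in the shifted one. Among the remaining pairs, each $i\ge k$ gives exactly one incidence, because the two copies are ordered oppositely. Each $i<k$ gives none if turn $i$ is the analyst's, and two otherwise.

Thus the count falls by one after each level of the analyst and rises by one after each level of the decision maker. The gap is $1/(4T)$, and Lemma 3 applies. ∎

### One Reference Distribution per Turn

The menus of Theorem 2 come from Ramsey's theorem, and the resulting bound on their size is enormous. At the price of more turns, they can be dispensed with.

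**Theorem 3 (Short Messages).** *For half-lines, every finite $X_0$ and $0<\varepsilon<1$, regret at most $\varepsilon$ is attained in $O(\varepsilon^{-2}\log(2/\varepsilon))$ turns, with an absolute constant. Each message is a single distribution, uniform on a tuple of $\lceil16/\varepsilon\rceil$ outcomes.*

The proof, given in the Appendix, estimates a martingale transform of distribution functions. Related estimates for the summation operator are due to Lorist and van Neerven [14]. The one needed here, in terms of the number of steps, is proved directly.

### Several Risks, Judged Separately or Jointly

Let $X=R^r$, with hazards $\{x:x^i>t\}$ for all $i$ and $t$. A sufficiently wide pure tree has a wide subtree in which all hazards concern the same coordinate, by step 1) of Appendix C. Hence $h\le1/2$, and at most $1/(2\varepsilon)+2$ turns suffice. Only the size of the menus depends on $r$.

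Now let $X=R^2$, and let the hazards be the joint exceedances $\{x:x^1>t,\ x^2>t'\}$. Here $d=2$. Let the first coordinate of $x_\ell$ be the lexicographic rank of $\ell$, and the second its rank when the order is reversed at all even positions. Let $E_\ell$ be the open quadrant with corner $x_\ell$. The profile is $\frac12,0,\frac12,0,\dots$, so $h=\infty$. Two risks judged jointly therefore fall under case (b).

### Families of Finite Littlestone Dimension

A *ladder* consists of outcomes $x_i$ and hazards $E_j$ with $x_i\in E_j$ exactly when $j<i$. A family of finite Littlestone dimension has no arbitrarily long ladders, since a ladder permits binary search.

An admitted entry $\theta_k=1/2$ gives ladders of every length. An admitted profile $0,1,\dots,0,1$ of length $2N$ gives one of length $N$: take $x_i=x_{\ell(2i-1)}$ and $E_j=E_{\ell(2j)}$, where $\ell(k)$ has 2 at position $k$ and 1 elsewhere.

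Finite Littlestone dimension thus implies $h<\infty$, which implies $d<\infty$. Half-lines and quadrants show that neither implication can be reversed.

## 4. CONCLUSIONS

In the convex model studied here, a fine description of risks need not lengthen the dialogue. Whether it does is decided by the alternation index. For one risk, the necessary number of turns is known to within two.

The results concern information only. The dialogues are obtained through a minimax theorem, and they assume an ideal, cooperative decision maker. It remains open whether Theorem 2 can be realized deterministically, with efficient computation, or with menus of size polynomial in $1/\varepsilon$.

## APPENDIX: PROOFS OF LEMMAS 2, 3, 4 AND OF THEOREM 3

### A. Proof of Lemma 2

In case (ii) put $\gamma=0$. A record named by a party is the true record of some problem in which that party has its actual data. Hence every distribution named by the analyst is within $\delta$, on all hazards, of a point of $Q_0$. Likewise, every record $(z_i,u_i)$ of the decision maker satisfies $v(z_i)\le u_i+\delta$. By (2) and convexity, $v\le\bar v+\delta$.

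Let $V=\min_{Q_0}\bar v$, and let $u$ be the rating of the true record. Call the problem *bad* if $V>u+\gamma+3\delta$. A problem that is not bad has regret at most $\gamma+5\delta$. It therefore suffices to show that bad problems have probability at most $\delta$. Suppose the contrary.

*Weightings for bad problems.* Apply the minimax theorem to (1) and (8). It gives a weighting $y^\circ$ with

$$\langle y^\circ,q\rangle-\langle y^\circ,z_i\rangle+u_i\ge V$$

for all $q\in Q_0$ and all records of the decision maker. Let $y$ be an $m$-sparse approximation of $y^\circ$, and let $c$ be the least value of $\langle y,z\rangle$ on the analyst's menus. Then

$$c-\langle y,z_i\rangle+u_i\ge V-3\delta>u+\gamma .$$

For a bad problem $\omega$, define the range

$$\text{(A1)}\qquad R_k(\omega)=\begin{cases}\{(z',u'):\langle y,z'\rangle<c\}&\text{at the analyst's turns},\\ \{(z',u'):\langle y,z'\rangle-u'\ge c-\gamma-u\}&\text{at the other turns}.\end{cases}$$

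It contains no record of $S_k$.

Let $P_k$ be the conditional distribution of the true record given the history $H_k=(S_1,\dots,S_k)$. The menu $S_k$ is determined by $H_{k-1}$ and the speaker's data. Thus $P_k$ is a mixture of conditional distributions of the speaker, each of which has $S_k$ as an $\eta$-net. It follows that, along the history of any bad $\omega$,

$$\text{(A2)}\qquad P_k(R_k(\omega))\le\eta .$$

The number $c$ takes at most $m^2+1$ values, and $u$ takes at most $1+1/\delta$. So there is an event $G$ with $\Pr(G)\ge g$ on which the problem is bad and $c,u$ are constant.

*Case (i).* Grow a random tree under the prior conditioned on $G$. Draw $H_1$ at the root. At the children of a node carrying $H_k$, $k<T$, draw $M$ independent continuations $H_{k+1}$. At the children of a node carrying $H_T$, draw $M$ independent problems with that history. Each leaf $\ell$ now carries a problem $\omega_\ell\in G$, its true record $(z_\ell,u)$ and its weighting $y_\ell$.

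Two leaves with split level $k$ share $H_k$ and are conditionally independent given it. By (A2), the probability that $(z_\ell,u)\in R_k(\omega_{\ell'})$ is at most

$$\sum_{H_k}\Pr(H_k\mid G)\,\frac{\eta}{\Pr(G\mid H_k)}\le\frac{\eta}{\Pr(G)}\le\frac\eta g ,$$

where the sum runs over histories compatible with $G$. Since $\eta M^{2T}<g$, there is a tree in which this happens for no pair of distinct leaves. By (A1), its values are at least $c$ at the analyst's levels and less than $c-\gamma$ at the others. Its gap exceeds $\gamma$, a contradiction.

*Case (ii).* Let $u$ be the constant rating on $G$. Since $\gamma=0$, the ranges $R_k(\omega)$ and $R_{k+1}(\omega)$ together contain all records with rating $u$. Hence, on $G$,

$$\text{(A3)}\qquad \sum_z\min\{P_k(z,u),P_{k+1}(z,u)\}\le2\eta .$$

Whether (A3) holds depends only on $H_{k+1}$. Let $p_k$ be the mass that $P_k$ gives to the true record. Given a history satisfying (A3), the probability that the true rating is $u$ and $p_{k+1}\le Kp_k$ is at most $2K\eta$.

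If $p_{k+1}>Kp_k$ for all $k<T$, then $p_1<K^{1-T}$. There are at most $n^m$ records with rating $u$, so the probability of having this rating and $p_1<K^{1-T}$ is at most $n^mK^{1-T}$. Altogether,

$$g\le\Pr(G)\le2TK\eta+n^mK^{1-T},$$

again a contradiction. ∎

### B. Proof of Lemma 3

At every inner node choose a pointer to one of its children, uniformly and independently. Give the pointers that determine position $k$ to the party that does *not* have turn $k$. Following the pointers from the root leads to a leaf $\ell^*$.

We first show, by round elimination [15,17], that at turn $T$ the analyst can guess $\ell^*$ with probability at most

$$\text{(A4)}\qquad 1/M+(T-1)\sqrt{b/M}\le T\sqrt{b/M}.$$

For $T=1$ this is clear. Let $T>1$, and fix the random numbers so that the dialogue is deterministic. The first speaker holds independent data $Z_1,\dots,Z_M$ in the subtrees of the root, and does not hold the root pointer $J$. The first message $\Pi$ satisfies $\sum_jI(\Pi;Z_j)\le b\ln2$, where $I$ is mutual information. By the inequalities of Pinsker and Jensen, the total variation distance between the law of $(\Pi,Z_j)$ and the product of its marginals is at most $\sqrt{b/M}$ on average over $j$.

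Given an instance of depth $T-1$, the parties draw $J$ and $\Pi$ independently from their shared random numbers, and place the instance in subtree $J$. The first speaker draws its remaining data conditionally on $(\Pi,Z_J)$, arbitrarily if this pair is impossible. The other party draws its remaining data uniformly. They then carry out turns $2,\dots,T$. The probability of a correct guess falls by at most $\sqrt{b/M}$, and (A4) follows by induction.

Now let $Q_0$ be the convex hull of the $z_\ell$ whose paths obey all the analyst's pointers. Let $B$ be the corresponding hull for the decision maker, and define $v$ by (3). Both sets contain $z_{\ell^*}$, so the least loss is zero.

Every other leaf used in $Q_0$ splits from $\ell^*$ at a pointer of the decision maker, hence at a level of the analyst. Every leaf used in $B$ either equals $\ell^*$ or splits from it at a level of the decision maker. Let $c$ be the greatest value at the decision maker's levels, including level $T+1$. Then $\langle y_{\ell^*},\cdot\rangle\le c$ on $B$, and $c+\gamma\le1$.

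The analyst can write $\hat q=\sum\pi_\ell z_\ell$ over the leaves used in $Q_0$. Then

$$v(\hat q)\ge\langle y_{\ell^*},\hat q\rangle-c\ge(1-\pi_{\ell^*})(c+\gamma)-c\ge\gamma-\pi_{\ell^*}.$$

Drawing a leaf from $\pi$ is a way of guessing $\ell^*$, so (A4) bounds $\mathbb E\pi_{\ell^*}$. ∎

### C. Proof of Lemma 4

A *subtree of width $W$* keeps $W$ children of the root and of every retained inner node, renumbered in increasing order. We need a Ramsey statement of a known kind, cf. [9], which is obtained in three steps. The depth and the number $r$ of colors are fixed.

1) If the leaves of a tree of width $rW$ are colored, some subtree of width $W$ is monochromatic. Indeed, by induction each child of the root has such a subtree, and $W$ of these share their color.

2) Given two sufficiently wide trees and a coloring of the pairs with one leaf from each, there are subtrees of width $W$ on which the color is constant. Cut the first tree to width $rW$, and color each leaf of the second by its list of colors against the first. Apply 1) to the second tree and then to the first.

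3) If the ordered pairs of distinct leaves of a sufficiently wide tree are colored, there is a subtree of width $W$ on which the color depends only on the split level and the order at that level. To see this, use induction on the depth. Keep $N$ children of the root. Apply 2) successively to every ordered pair of their subtrees, and then the induction hypothesis inside each. A finite initial width suffices for these steps. Color each pair $i<j$ of children by its two cross colors and by the inner pattern of $i$. If $N$ was chosen large enough, Ramsey's theorem gives $W+1$ children with constant color. Discard the last one.

There are finitely many profiles of depth $T$. Choose $W\ge3$ so large that each one occurring at width $W$ is admitted. In an $m$-sparse tree of gap $\gamma>0$, let $z_\ell$ be uniform on $(x^i_\ell)_{i\le m}$ and $y_\ell$ on $(E^j_\ell)_{j\le m}$. Color $(\ell,\ell')$ by the matrix $(\mathbf 1[x^i_\ell\in E^j_{\ell'}])_{i,j}$. If $M$ is large enough, we can pass to a subtree as in 3), which does not decrease the gap.

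Each of the $m^2$ index pairs $(i,j)$ now gives a pure tree with an admitted profile. Let $\bar\theta$ be the mean of these profiles. Then $\bar\theta_k$ is the mean of the two values of the mixed tree at level $k$. Therefore

$$\text{(A5)}\qquad (T-1)\gamma\le\sum_{k<T}|\bar\theta_{k+1}-\bar\theta_k|\le h .$$

Now let the hazards be half-lines, and suppose a pure tree has $\theta_k=0$ and $\theta_{k+1}>0$. Take two sibling branches that separate at level $k$. The first contains an outcome and a threshold with $x>t$, and the second contains a pair with $x'>t'$. Since $\theta_k=0$, we get $x>t\ge x'>t'\ge x$, which is impossible. Similarly, $\theta_k=1$ forces $\theta_{k+1}=1$. So a profile changes at most once, by $1/2$, and only if $\theta_1=1/2$. In particular $h\le1/2$.

Let $p$ and $p'$ be the fractions of index pairs with $(a_1,b_1)=(0,1)$ and $(1,0)$, respectively. The sum in (A5) is at most $(p+p')/2$. The two values at level 1 are $\bar\theta_1\pm|p-p'|/2$, so the first term of that sum is at least $\gamma+|p-p'|/2$. Hence

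$$\text{(A6)}\qquad (T-1)\gamma\le\min(p,p').$$

Fix three leaves with first positions $1,2,3$, and denote them by these numbers. Write $E^j_\ell=(t^j_\ell,\infty)$. A pair $(i,j)$ of type $(0,1)$ satisfies $x^i_1\le t^j_2<x^i_3$ and $t^j_1<x^i_2\le t^j_3$. In the same way, a pair of type $(1,0)$ satisfies $x^i_3<x^i_1$ and $t^j_3<t^j_1$.

Let $\alpha$ be the fraction of indices $i$ with $x^i_1<x^i_3$, and $\beta$ the fraction of indices $j$ with $t^j_1<t^j_3$. Then $p\le\alpha\beta$ and $p'\le(1-\alpha)(1-\beta)$. Thus $pp'\le1/16$, and (A6) gives $(T-1)\gamma\le1/4$. ∎

### D. Proof of Theorem 3

Fix a prior and optimal points $q^*$, and put $m=\lceil16/\varepsilon\rceil$. At turn $k$, the speaker computes the conditional mean $q_k$ of $q^*$, given its own data and the earlier messages. It names the uniform distribution on the quantiles of $q_k$ of orders $1/m,\dots,1$. This is within $1/m$ of $q_k$ on all half-lines. At turn $T$ the message is formed but not sent.

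Let $\mu_k$ be the conditional mean of $q^*$ given the first $k$ messages. It is an average of those $q_k$ that produce these messages, so it is within $2/m$ of $q_k$ on all half-lines.

Each pair $q_{k-1},q_k$, $2\le k\le T$, contains one point of each party. Let $\hat q$ be the average over these pairs of the analyst's points, and $\bar q$ that of the decision maker's. By convexity, $\hat q\in Q_0$ and $\mathbb Ev(\bar q)\le\mathbb Ev(q^*)$.

Identify $X_0$ with $\{1,\dots,n\}$ in increasing order. Let $F_k$ be the distribution function of $\mu_k$, interpolated linearly on $[0,n]$. For each $t$, the sequence $F_k(t)$ is a martingale in $[0,1]$. Put $\sigma_k=-1$ at the analyst's turns and $\sigma_k=1$ at the others, and let $Y_k=\sum_{j=2}^k\sigma_j(F_j-F_{j-1})$. By (2), the mean regret is at most

$$\text{(A7)}\qquad \mathbb E\,s(\bar q,\hat q)\le\frac4m+\frac{\mathbb E\max_tY_T(t)}{T-1}.$$

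Put $\lambda=\varepsilon/10$ and $Z_k=e^{\lambda Y_k}$, and write $\mathbb E_k$ for expectation given the first $k$ messages. Fix $t$, and put $F=F_{k-1}(t)$ and $D=F_k(t)-F$. Using $\mathbb E_{k-1}D=0$, together with $e^x\le1+x+x^2$ and $|e^x-1|\le2|x|$ for $|x|\le1$, we obtain

$$\begin{aligned}&\mathbb E_{k-1}\bigl[e^{\lambda\sigma_kD}\bigl(1+2\lambda^2(F+D)(1-F-D)\bigr)\bigr]\\ &\qquad\le1+2\lambda^2F(1-F)+\lambda^2\bigl(1+\tfrac12\lambda^2+4\lambda-2e^{-\lambda}\bigr)\mathbb E_{k-1}D^2 .\end{aligned}$$

The last bracket is negative for $\lambda\le1/10$. So $Z_k(1+2\lambda^2F_k(1-F_k))$ is a supermartingale at every $t$, and

$$\text{(A8)}\qquad \mathbb E_jZ_k\le(1+\tfrac12\lambda^2)Z_j\qquad(j\le k).$$

Let $\Phi_k=\mathbb E\int Z_k\,dF_k$, so that $\Phi_1=1$. Since $Y_k$ vanishes at $0$ and at $n$, we have $\int Z_k\,dY_k=0$. Using this for $k$ and for $k-1$ gives

$$\Phi_k-\Phi_{k-1}=\mathbb E\int(Z_k-Z_{k-1})\,d(F_{k-1}-\sigma_kY_{k-1}).$$

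The measure of integration is determined by the first $k-1$ messages and is at most $3\sum_{j<k}dF_j$. Also $\mathbb E_{k-1}Z_k\ge Z_{k-1}$. Hence the right side is at most $3\sum_{j<k}\mathbb E\int(Z_k-Z_{k-1})\,dF_j$. Summing and using (A8),

$$\Phi_k\le1+3\sum_{j<k}\mathbb E\int(Z_k-Z_j)\,dF_j\le1+\tfrac32\lambda^2\sum_{j<k}\Phi_j .$$

By induction, $\Phi_k\le e^{3\lambda^2(k-1)/2}$. Finally,

$$\max_tZ_T(t)\le1+\lambda\int Z_T\,|dY_T|\le1+2\lambda\sum_{j\le T}\int Z_T\,dF_j .$$

By (A8), the expectation of this is at most $(T+1)e^{3\lambda^2(T-1)/2}$. Jensen's inequality now bounds (A7) by

$$\frac\varepsilon4+\frac{3\varepsilon}{20}+\frac{10\ln(T+1)}{\varepsilon(T-1)} .$$

This is less than $\varepsilon$ for some $T=O(\varepsilon^{-2}\log(2/\varepsilon))$, and Lemma 1 completes the proof. ∎
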